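\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\DE}{D_{\mathrm{EQUI}}}

\title{On the Cost of Never Blocking Moldable Jobs with Concave Speed-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moldable job keeps the allocation it receives on arrival until it completes. Known optimal schemes for such jobs lose or queue some of them, and their guarantees are asymptotic. We ask what it costs to start \emph{every} job immediately. We consider $n$ divisible servers, Poisson arrivals, a common concave speed-up function, and unknown job sizes of mean one whose hazard rate lies in $[1/\kappa,\kappa]$. We give a scheme that never blocks, queues or preempts a job. Its mean execution time is within a factor $C(\kappa)$ of that of EQUI, which redivides the servers at every event and is optimal for exponential sizes. The factor does not depend on the system size, the load, the speed-up function or the degree of parallelism. The underlying result is that spare capacity for a constant number of jobs can replace square-root staffing. With whole servers and a large enough optimal allocation, the same bound holds with a blocking probability inversely quadratic in that allocation. We also show that a factor approaching two is unavoidable for exponential sizes in very heavy traffic, and that no factor works for all size distributions. Finally, we obtain an asymptotically optimal non-blocking scheme for jobs with several exponential phases, each with its own speed-up function and its own allocation.
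\end{abstract}

\section{Introduction}

A scheduler of parallel jobs must decide how many servers each job receives. If jobs are \emph{malleable}, the decision can be revised at any time. The EQUI policy~\cite{edmonds}, which always splits the servers equally among the jobs present, then starts every job at once, and it minimizes the mean response time when sizes are exponential and unknown~\cite{berg}. If jobs are only \emph{moldable}, the decision is final. A new job can use only servers that were left idle earlier, and idle servers are wasted capacity.

Ghanbarian, Mukhopadhyay, Mazumdar and Guillemin~\cite{source} asked how to minimize the mean execution time of moldable jobs without blocking any of them. They derived a linear programming bound $D^*$. For exponential sizes and jobs that use $o(n)$ of the $n$ servers, they proposed a scheme that approaches $D^*$ while its blocking probability tends to zero. A vanishing blocking probability is, however, much weaker than no blocking. At a load $\lambda$ close to one, the lost fraction can exceed $1-\lambda$, so that the scheme creates its spare capacity by discarding jobs. Moreover, $D^*$ can be out of reach when one job can use a constant fraction of the system. This leads to the following question: \emph{If every job must start on arrival and keep its allocation, how much slower are moldable jobs than malleable ones?}

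Exactly zero blocking requires that a job can receive a fraction of a server, as it can under EQUI. We work in this divisible model and also state what the results give for whole servers. Arrivals are Poisson with rate $n\lambda$, and sizes have mean one and are not known in advance. Except in contribution~(3), all jobs share one concave speed-up function $s$. Our upper bounds assume that the hazard rate of the sizes lies in $[1/\kappa,\kappa]$. The contributions are as follows.

{\bf (1)} Call a group of $k$ servers a slot. If each job needs one of $m$ slots, then of order $\sqrt m$ spare slots are needed to keep the probability of waiting small. We show that, for moldable jobs, $A$ spare slots suffice to start every job immediately with a mean slowdown of at most $1+C/A$, for any $A$ between a constant and $\sqrt m$ (Theorem~\ref{thm:taper}). The constants depend only on $\kappa$.

{\bf (2)} We determine the optimal mean execution time without blocking up to a factor that depends only on $\kappa$ (Theorem~\ref{thm:main}). It is of order $1/s(k^\circ)$, where $k^\circ$ is the largest permitted allocation $k$ with $n\lambda k/s(k)+k\le n$. This is the capacity constraint of the linear program with room for one more job. The optimum is at most a constant times the mean response time of EQUI, for every $n$, every $\lambda<1$ and every $s$. The ratio tends to one if the degree of parallelism is bounded and $n(1-\lambda)\to\infty$.

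{\bf (3)} Optimal allocation for multi-phase jobs is posed as an open problem in~\cite{source}. For a fixed set of exponential phases with Markov routing, one allocation per phase and a fixed load, we give a scheme that is within $O(1/\sqrt n)$ of optimal and never blocks or delays a phase (Theorem~\ref{thm:phases}).

{\bf (4)} We identify two limits (Theorem~\ref{thm:limits}). For exponential sizes and $n(1-\lambda)\to0$, every non-blocking scheme is slower than EQUI by a factor of at least $2-o(1)$. For fully parallelizable jobs and a Pareto law with index close to one, chosen as a function of $\lambda$, the factor is at least of order $1/(1-\lambda)$. Thus the optimal performance of moldable jobs, unlike that of EQUI, is not insensitive to the size distribution.

{\bf Related work}: The model is that of~\cite{source}. Fixed-width policies are known to be asymptotically optimal as $n\to\infty$ at a fixed load~\cite{berg,li}, but they let jobs wait or share their servers with later arrivals. For rigid multi-server jobs, the square-root threshold for vanishing queueing is given in~\cite{wang}. In admission control of reusable resources, feedback on the idle capacity reduces a square-root loss to a logarithmic or polylogarithmic one~\cite{xie,balseiro}; there the control acts by rejecting customers.

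The closest model with neither waiting nor loss is that of Hassin and Ravner~\cite{hassin}. They split a finite capacity once and for all among infinitely many exponential servers, send each arrival to the fastest idle one, and study stability and the shape of the best split. Keeping processors idle for future arrivals is also an old heuristic for moldable jobs~\cite{rosti}. We know of no earlier guarantee, uniform in the load, for a scheme without waiting, loss or preemption, even for linear speed-up and exponential sizes.

A slowdown of $1+O(1/A)$ is what a \emph{queue} with $A$ spare servers achieves in the non-degenerate slowdown regime~\cite{atar,gupta}; see~\cite{goldberg} for uniform bounds. Our proof uses the drift method~\cite{eryilmaz}, perturbed test functions~\cite{kushner}, and a comparison with an infinite-server queue in the spirit of~\cite{reed}. The new ingredient is a Lyapunov function that controls arbitrarily narrow jobs on all time scales at once.

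\textbf{Organization.} Section~\ref{sec:model} describes the model and Section~\ref{sec:criterion} gives the benchmark. The scheme is presented in Section~\ref{sec:scheme} and analyzed in Section~\ref{sec:proof}. Section~\ref{sec:phases} treats multi-phase jobs and Section~\ref{sec:limits} the two limits. The remaining proofs are in the appendix.

\section{System model}\label{sec:model}

There are $n$ servers, initially idle. Jobs arrive as a Poisson process of rate $n\lambda$, where $\lambda=1-\delta\in(0,1)$. Their sizes are i.i.d.\ with mean one, law $G$ and tail $\bar G$. A job of size $S$ that receives $k\in(0,d]$ servers runs for time $S/s(k)$. Here $d\le n$ is a positive integer, and $s$ has the following properties.
\begin{enumerate}[{\bf P1}]
\item It is strictly increasing on $[0,d]$, and $s(k)=k$ for $k\le1$.
\item It is concave and continuous. In particular, $k/s(k)$ is nondecreasing.
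\end{enumerate}
The linear interpolation of a concave speed-up vector as in~\cite{source} is an example. We put $s(k)=s(d)$ for $k>d$. The speed-up is \emph{linear} if $s(k)=k$ on $[0,d]$.

We write $G\in\mathcal G_\kappa$ if $G$ has a density and its hazard rate satisfies $1/\kappa\le h(a)\le\kappa$ for all $a\ge0$. The exponential law has $\kappa=1$. Every phase-type law of mean one with positive density at zero belongs to some $\mathcal G_\kappa$.

A \emph{scheme} is a predictable, possibly randomized process $k(t)\in[0,d]$, the allocation that a job arriving at time $t$ would receive. It cannot exceed the free capacity just before $t$, and $k(t)=0$ means blocking. A scheme may know $\lambda$, $s$ and $G$, but it learns the size of a job only on completion. It is \emph{non-blocking} if $k(t)>0$ at all times, and \emph{integral} if $k(t)$ is always an integer, as in~\cite{source}.

{\bf Notations}: For a process $X$, let $\avg X=\limsup_{T\to\infty}T^{-1}\int_0^T\E X(t)\,dt$. We write $x_+=\max(x,0)$. The blocking probability and the mean execution time are
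\[
P_b=\avg{\ind(k=0)},\qquad
D=\limsup_{T\to\infty}D_T,\qquad
D_T=\frac{\int_0^T\E[1/s(k(t));\,k(t)>0]\,dt}{\int_0^T\Prob(k(t)>0)\,dt}.
\]
The number $N$ of jobs present satisfies $\avg N\le n\lambda D$. Unless stated otherwise, $C$ denotes a positive constant that depends only on $\kappa$ and may change from line to line.

\section{Optimality criterion}\label{sec:criterion}

Under EQUI, the stationary law $\pi$ of the number of jobs satisfies
\begin{equation}\label{eq:equi}
\pi(j)/\pi(j-1)=n\lambda/\bigl(j\,s(n/j)\bigr),\qquad j\ge1,
\end{equation}
for every $G$, and the mean response time is $\DE=\sum_jj\pi(j)/(n\lambda)$. For exponential sizes, no malleable policy that is unaware of the sizes does better~\cite[Lemma 2.1 and Theorem 2.3]{berg}. Define
\[
k^*=\max\Bigl\{k\le d:\ \frac{n\lambda k}{s(k)}\le n\Bigr\},\qquad
k^\circ=\max\Bigl\{k\le d:\ \frac{n\lambda k}{s(k)}+k\le n\Bigr\}.
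\]
Note that $k^*\ge1$. For an interpolated speed-up vector, $D^*=1/s(k^*)$ is the value of the linear program of~\cite{source}. Jensen's inequality applied to $n\lambda=\sum_j\pi(j)\,j\,s(n/j)$ gives $D^*\le\DE$. The extra term in $k^\circ$ appears because the servers offered to the next job must be idle.

\begin{proposition}\label{prop:lower}
Let $G$ be any law of mean one.
\begin{enumerate}[(i)]
\item For a scheme with $D<\infty$, let $k\le d$ solve $s(k)=1/D$. Then $(1-P_b)\bigl(n\lambda k/s(k)+k\bigr)\le n$. In particular, $P_b=0$ implies $D\ge1/s(k^\circ)$.
\item $\DE\ge 1/(24\,s(k^\circ))$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. For linear speed-up with $d=n$ we have $1/s(k^\circ)=1/(n\delta)$, whereas $D^*=1/n$. The goal is therefore a non-blocking scheme with $D\le C/s(k^\circ)$.

\section{A Non-Blocking Allocation Scheme}\label{sec:scheme}

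Let $G\in\mathcal G_\kappa$ and $y=1/(2\kappa^2)$. Let $A_0$ and $A_1$ be large constants depending only on $\kappa$, fixed in Section~\ref{sec:proof}. A slot size $k\in(0,d]$ and a number $A$ of spare slots are \emph{admissible} if
\begin{equation}\label{eq:adm}
A_0\le A\le\min\Bigl\{\frac nk-\frac{n\lambda}{s(k)},\ \sqrt{\frac nk}\Bigr\}.
\end{equation}
Put $m=\max\{n\lambda/s(k)+A,\,A^2\}$, which is at most $n/k$, and $K=A/A_1$.

{\bf The $\texttt{taper}(k,A)$ scheme}: The scheme makes reservations in a pool of $m$ slots, that is, $km$ servers. If $I$ slots are unreserved, an arrival receives the \emph{width}
\[
x=1\quad\text{if }I\ge K,\qquad x=yI/K\quad\text{if }I<K,
\]
and runs on $kx$ servers. These stay reserved for time $S/(xs(k))$. Since $s(kx)\ge xs(k)$, the job completes, and reveals $S$, no later than the end of its reservation. If $m-A>n\lambda/s(k)$, the scheme adds a Poisson stream of dummy jobs with sizes drawn from $G$, so that the total arrival rate is $(m-A)s(k)$. We will have $K\ge2$. An arrival then takes at most half of the unreserved capacity, so the scheme is non-blocking.

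{\bf The integral version}: Let $k$ be an integer. When $I<K$ and $kyI/K\ge1$, round the allocation and the reservation down to $\lfloor kyI/K\rfloor$ servers. When $I<K$ and $kyI/K<1$, block the job and make the reservation of width $yI/K$ for a dummy job instead.

\begin{thm}\label{thm:taper}
Let $G\in\mathcal G_\kappa$ and let $(k,A)$ be admissible. Then $\texttt{taper}(k,A)$ is non-blocking and
\[
D\le\frac{1+C/A}{s(k)}.
\]
If $k$ is an integer, the integral version satisfies the same bound and $P_b\le C/(Ak^2)$.
\end{thm}

Choosing the parameters gives our main result.

\begin{thm}\label{thm:main}
Let $G\in\mathcal G_\kappa$. The following hold for all $n$, $\lambda\in(0,1)$, $d\le n$ and $s$ satisfying P1--P2.
\begin{enumerate}[(i)]
\item The non-blocking scheme $\texttt{taper}(k^\circ/A_0^2,A_0)$ has $D\le C/s(k^\circ)$. Hence it is within a factor $C$ of every non-blocking scheme, and $D\le C\DE$.
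\item If $k^\circ\ge A_0^2$, an integral scheme has $D\le C/s(k^\circ)$ and $P_b\le C/(k^\circ)^2$.
\item If $\epsilon:=k^*/\sqrt{n\delta}\le1/A_0$, a non-blocking scheme has $D\le(1+C\epsilon)D^*\le(1+C\epsilon)\DE$.
\end{enumerate}
\end{thm}

\begin{proof}
If $k\le k^\circ/A_0^2$, then $n-n\lambda k/s(k)\ge k^\circ\ge A_0^2k$, so $(k,A_0)$ is admissible. Also $s(k)\ge(k/k^\circ)s(k^\circ)$. Parts (i) and (ii) follow from Theorem~\ref{thm:taper} and Proposition~\ref{prop:lower}, with $k=k^\circ/A_0^2$ and $k=\lfloor k^\circ/A_0^2\rfloor$ respectively.

For (iii), take $k=k^*/(1+\epsilon)$ and $A=1/\epsilon$. The function $\eta(v)=v\,s(1/v)$ is concave and at most one, with $\eta(1/k^*)\ge\lambda$ and $\eta(1/k^*+1)=1$. Hence $\eta(1/k)\ge\lambda+\epsilon\delta/k^*$, and
\[
\frac nk-\frac{n\lambda}{s(k)}=\frac nk\Bigl(1-\frac{\lambda}{\eta(1/k)}\Bigr)\ge\frac{n\epsilon\delta}{(k^*)^2}=A .
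\]
Since $A^2\le n/k$, the pair is admissible. Finally, $s(k)\ge s(k^*)/(1+\epsilon)$.
\end{proof}

For exponential sizes, part (i) says that giving up queueing, rejection and reallocation together costs only an absolute constant factor. For fixed $d$ and $\lambda=1-\beta n^{-\alpha}$ with $\alpha<1$, part (iii) gives a gap of $O(n^{-(1-\alpha)/2})$ with no blocking. The corresponding bound in~\cite{source}, for an integral scheme and non-integer $k^*$, is $O(n^{-\min(1/4,(1-\alpha)/2)})$ for both the gap and $P_b$.

For linear speed-up, Theorem~\ref{thm:taper} with $k=d$ and $A=\min\{n\delta/d,\sqrt{n/d}\}$ gives $D/D^*\to1$ whenever $d=o(n\delta)$. The scale $n\delta$ is the right one, since $D/D^*\ge d/(n\delta)$ by Proposition~\ref{prop:lower}. Rigid jobs of width $d$ need $d=o(n\delta^2)$ even for the probability of waiting to vanish~\cite{wang}.

\section{Proof of Theorem~\ref{thm:taper}}\label{sec:proof}

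Measure capacity in slots and time in units of $1/s(k)$. In this section and in Appendices~\ref{app:shadow}--\ref{app:narrow}, a job means a reservation, real or dummy. Jobs arrive at rate $\Lambda=m-A$. Job $j$ has width $x_j$, its attained service $a_j$ grows at rate $x_j$, and it leaves at rate $x_jh(a_j)$. Let $I=m-\sum_jx_j$ and $u=I/K$. In both versions of the scheme, the offered width $x$ is a function of $I$ with
\begin{equation}\label{eq:rule}
x=1\quad\text{if }u\ge1,\qquad yu/2\le x\le yu\quad\text{if }u<1 .
\end{equation}

\begin{proposition}\label{prop:pool}
There are $A_0,A_1,C$, depending only on $\kappa$, such that if $A_0\le A\le\sqrt m$ and $K=A/A_1$, then $\avg{x^{-2}\ind(u<1)}\le C/A$.
\end{proposition}

Call a job \emph{wide} if its width is one and \emph{narrow} otherwise. The expected remaining work has drift $I-A$, so we must show that $I$ is small when there is much work. This is true if narrow jobs hold a good part of the capacity, because capacity is then released more slowly than wide arrivals take it. The difficulty is that the work might instead sit in a very large number of very narrow jobs, which hold almost no capacity. Lemma~\ref{lem:narrow} rules this out.

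Until $A_1$ is chosen, we assume only that $K_0\le K\le A\le\sqrt m$, where $K_0$ is a sufficiently large constant depending on $\kappa$. The constants in the lemmas do not depend on $A_1$.

{\bf Shadows}: Give each arrival two independent sizes with law $G$. The job uses the first if it is wide and the second if it is narrow. Its \emph{shadow} always uses the first and is served at rate one. The shadows form an $M/G/\infty$ queue, and a wide job coincides with its shadow. Jobs and shadows together form a piecewise deterministic Markov process, whose extended generator we denote by $\gen$. If there are $P$ arrivals in $[0,T]$, then $I\ge m2^{-P}$ on $[0,T]$. All functions used below, and their drifts, thus grow at most exponentially in $P$, so Dynkin's formula applies to them.

Let $\mu(a)=\E[S-a\mid S>a]\in[1/\kappa,\kappa]$ and $w_0=\int_0^\infty\mu\bar G\le\kappa$. Let $N$ be the number of jobs, $Q$ the number of narrow jobs, and $V$ the total width of the narrow jobs. Let $\Gamma$ be the number of shadows present that belong to narrow arrivals. Put
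\begin{gather*}
Z=\sum_j\mu(a_j)-\Lambda w_0,\qquad z=\frac{Z_+}{m},\qquad L=100\kappa+\frac Zm,\qquad R=\sum_jx_j^2h(a_j),\\
\xi=A+\Bigl|\sum\nolimits_{\rm sh}1-\Lambda\Bigr|+\Bigl|\sum\nolimits_{\rm sh}h-\Lambda\Bigr|+\Bigl|\sum\nolimits_{\rm sh}\mu-\Lambda w_0\Bigr|,
\end{gather*}
where $\sum_{\rm sh}$ runs over the ages of the shadows present. Thus $Z$ is the centered expected remaining work, $R$ is the rate at which capacity is released, and $\xi$ is a noise term. We have
\begin{equation}\label{eq:L}
L\ge99\kappa+z,\qquad N\le\kappa m(z+\kappa),\qquad L\le C(1+N/m).
\end{equation}
Since $\mu(0)=1$ and $\mu'=h\mu-1$,
\begin{equation}\label{eq:drifts}
\gen Z=I-A,\qquad \gen I=R-\Lambda x .
\end{equation}
The jumps of $Z$ and $I$ have size at most $\kappa$ and total rate at most $2\kappa m$.

We use four lemmas, whose proofs are in the appendix. The symbol $O(1)$ denotes a term that is bounded in $T$ but may depend on $m$.

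\begin{lem}\label{lem:shadow}
In every state,
\begin{gather}
\Lambda-\kappa(I+V+2\xi)\le R\le\Lambda-\frac{I+V}{2\kappa}+2\xi,\label{eq:R}\\
\Gamma\le I+V+\xi,\qquad Z\le\kappa Q+\xi,\qquad V\le Q\le C(Z_++I+\xi).\label{eq:Q}
\end{gather}
Moreover, $\int_0^T\E[L^3\xi^2]\,dt\le Cm\int_0^T\E[L^3]\,dt+O(1)$.
\end{lem}

\begin{lem}\label{lem:idle}
The function $F_2=L^3(I-K)^2$ satisfies
\[
\gen F_2\le-\frac{L^3(I^2+IV)}{8\kappa}+CKZ_+L^2+CL^3(\xi^2+m).
\]
\end{lem}

The next lemma expresses that $u$ seldom falls far below both a fixed constant and $1/z$. Put $u_0=1/(32\kappa^3)$.

\begin{lem}\label{lem:corr}
Let $H:(0,\infty)\to(0,\infty)$ be nonincreasing, with $v^3H(v)$ nondecreasing. Put
\[
f(v)=(H(v)-H(u_0))_+,\qquad g=K\int_u^\infty f(v)\,\frac{dv}v .
\]
For each arrival or departure $e$, of rate $q_e$, the jump of $g$ has an upper bound $\hat\Delta_e$ such that $|\hat\Delta_e|\le CH(u)\ind(u<1)$ and the following holds. If $H(v)\le(\theta v)^{-p}$ for all $v$, where $\theta>0$ and $p\in\{2,3\}$, then
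\begin{equation}\label{eq:corr}
\gen g\le\sum_eq_e\hat\Delta_e\le-\frac m2f(u)+Cm\Bigl(\frac z\theta\Bigr)^p+\frac{CmH(u_0)}K .
\end{equation}
\end{lem}

For $H(v)=v^{-2}$ we call these functions $f_0$ and $g_0$. They satisfy
\begin{equation}\label{eq:g0}
u^{-2}\le f_0(u)+C,\qquad \gen g_0\le-\frac m2f_0(u)+Cm\bigl(z^2+1/K\bigr).
\end{equation}

\begin{lem}\label{lem:narrow}
There are nonnegative functions $F_3$ and $Y$ of the state, and a number $b=Cm/K$, such that
\[
\gen F_3\le-\frac Y2+CmL^3,\qquad (Z-b)_+\le C\bigl(\xi+LV+\sqrt{Y/L}\bigr).
\]
\end{lem}

\subsection{Proof of Proposition~\ref{prop:pool}}

Let $W=(Z-b)_+L^2$ and $F_1=\int_{-\infty}^Z(v-b)_+(100\kappa+v/m)^2\,dv$. As a function of $Z$, $F_1$ has derivative $W$ and second derivative at most $3L^2$. By~\eqref{eq:drifts} and Taylor's formula,
\[
\gen F_1\le(I-A)W+CmL^2 .
\]
Lemma~\ref{lem:narrow} and Young's inequality give
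\[
IW\le C\bigl(L^2I\xi+L^3IV+L^{3/2}I\sqrt Y\bigr)\le\frac Y2+CL^3(I^2+IV+\xi^2).
\]
Also $KZ_+L^2\le KW+CmL^2$, because $Kb=Cm$. Hence, for a large constant $C'$, the nonnegative function $F=F_1+C'F_2+F_3$ satisfies
\begin{equation}\label{eq:total}
\gen F\le-(A-CK)W-I^2+CL^3(\xi^2+m).
\end{equation}
Next, $mL^3\le C(m+W)$. Indeed, $L\le C$ if $Z\le b+m$, and $mL\le C(Z-b)$ otherwise. We integrate~\eqref{eq:total} and use the last part of Lemma~\ref{lem:shadow} to obtain
\[
(A-C''K)\int_0^T\E W\,dt+\int_0^T\E I^2\,dt\le CmT+O(1),
\]
where $C''\ge1$ depends only on $\kappa$. Now fix $A_1=2C''$ and $A_0\ge A_1K_0$. Then
\[
\avg W\le Cm/A,\qquad \avg{I^2}\le Cm,\qquad \avg{L^3}\le C,\qquad \avg{\xi^2}\le Cm .
\]
We have $b\le Cm/A$, $Z_+\le b+W$ and $z^2\le2(b/m)^2+2W/m$. So $\avg z$ and $\avg{z^2}$ are at most $C/A$, and~\eqref{eq:g0} gives $\avg{f_0(u)}\le C/A$.

Finally, $\gen\Gamma\ge\Lambda\ind(u<1)-\kappa\Gamma$, and $\E\Gamma\le\Lambda$ at all times. By~\eqref{eq:Q} and $\sqrt m\le m/A$,
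\[
\Lambda\avg{\ind(u<1)}\le\kappa\avg\Gamma\le C\avg{Z_++I+\xi}\le Cm/A .
\]
Since $\Lambda\ge m/2$ and $x^{-2}\ind(u<1)\le Cf_0(u)+C\ind(u<1)$, the proposition follows.\qed

\subsection{Completion of the proof}

In the original time units, a job of width $x$ has mean execution time at most $1/(xs(k))$, and $1/x\le1+x^{-2}\ind(u<1)$. So Proposition~\ref{prop:pool} gives the first claim. In the integral version, a job is blocked only if $u<1$ and $x<1/k$. Hence $P_b\le k^{-2}\avg{x^{-2}\ind(u<1)}\le C/(Ak^2)$. Enlarge $A_0$ so that this is at most $1/2$. Then $D\le\avg{1/x}/((1-P_b)s(k))\le(1+C/A)/s(k)$.\qed

\section{Multi-Phase Jobs}\label{sec:phases}

Suppose now that jobs move among finitely many phases. A job starts in phase $i$ with probability $\nu_i$, and moves from phase $i$ to phase $j$ with probability $P_{ij}$. The matrix $P$ is substochastic, with zero diagonal and spectral radius below one. The work in phase $i$ is exponential with mean $w_i$, and its speed-up function $s_i$ satisfies P1--P2 with maximum $d_i$. A job receives a new allocation at the start of each phase and keeps it throughout the phase. Avoiding blocking matters more here, since a blocked phase would abort a partly completed job.

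Let $v=\nu(\mathrm{Id}-P)^{-1}$ be the row vector of mean numbers of visits, assumed positive. Define $D$ as the upper limit of the expected total duration of the phases started by time $T$, divided by $n\lambda T$. The usual relaxation~\cite{source,li} is
\[
D^*_{\rm ph}=\min\Bigl\{\sum_i\frac{v_iw_i}{s_i(k_i)}:\ \lambda\sum_i\frac{v_iw_ik_i}{s_i(k_i)}\le1,\ 1\le k_i\le d_i\Bigr\}.
\]

\begin{thm}\label{thm:phases}
Fix the phase data and $\lambda>0$ with $\lambda\sum_iv_iw_i<1$. Every non-blocking scheme has $D\ge D^*_{\rm ph}$. For large $n$, there is a scheme that starts every phase of every job immediately and has $D\le D^*_{\rm ph}+O(1/\sqrt n)$. The implied constant depends on the fixed data.
\end{thm}

\begin{proof}
Let $D<\infty$, and take times $T\to\infty$ at which the expected number of jobs is bounded. The expected work done in phase $i$ by such a time is $n\lambda v_iw_iT-O(1)$. Along a subsequence, the average numbers of phase-$i$ jobs and of their servers converge, say to $N_i$ and $k_iN_i$. Concavity gives $N_is_i(k_i)\ge n\lambda v_iw_i$. Moreover, $\sum_ik_iN_i\le n$ and $\sum_iN_i\le n\lambda D$. Raising any $k_i<1$ to one leaves $k_i/s_i(k_i)$ unchanged. This proves the lower bound.

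In the variables $1/s_i(k_i)$, the objective is linear and the constraint is convex (see Appendix~\ref{app:lower}). The point $k_i\equiv1$ is strictly feasible. Mixing it with an optimal point yields $(k_i)$ with objective $D^*_{\rm ph}+O(1/\sqrt n)$ and slack at least $1/\sqrt n$. Put
\[
r_i=\frac{s_i(k_i)}{w_i},\qquad c=(n\lambda\nu+\gamma\sqrt n\,\ind)(\mathrm{Id}-P)^{-1},\qquad m_i=\frac{c_i}{r_i},\qquad \tilde A_i=\frac{\gamma\sqrt n}{r_i},
\]
where $\ind$ is the all-ones row vector. For a small constant $\gamma>0$ and large $n$, we have $\sum_ik_im_i\le n$ and $A_0\le\tilde A_i\le\sqrt{m_i}$.

Give phase $i$ its own pool of $m_i$ slots of size $k_i$, run by the tapering rule with $A=\tilde A_i$. A job of width $x$ runs on the $k'\le k_ix$ servers for which $s_i(k')=xs_i(k_i)$. It thus finishes the phase exactly when its reservation ends, and pool $i$ has completions at rate $r_i(m_i-I_i)$. Let the pool also emit dummy jobs at rate $r_iI_i$, and route all its output according to $P$. The output of pool $i$ then has the constant intensity $c_i$. Its input has the constant intensity
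\[
n\lambda\nu_i+\sum_jc_jP_{ji}=r_i(m_i-\tilde A_i),
\]
and never coincides with one of its own departures. So each pool evolves as in Proposition~\ref{prop:pool}, with time unit $1/r_i$.

Real jobs start phase $i$ at most $n\lambda v_iT$ times in expectation by time $T$. By Proposition~\ref{prop:pool}, narrowing adds at most $Cc_iT/(r_i\tilde A_i)+o(T)$ to the expected total duration of these phases. Summing over $i$ and dividing by $n\lambda T$ gives the result.
\end{proof}

\section{Limits of Moldable Allocation}\label{sec:limits}

We return to single-phase jobs. The factor in Theorem~\ref{thm:main}(i) cannot be replaced by one, and it cannot be made independent of $G$.

\begin{thm}\label{thm:limits}
\begin{enumerate}[(i)]
\item For exponential sizes and any $s$, every non-blocking scheme has $D\ge(2-5\delta)/(n\delta)$.
\item Let the speed-up be linear with $d=n$, and let $\delta\le1/48$. Let $\bar G(t)=(1+t/\epsilon)^{-1-\epsilon}$ with $\epsilon=\delta/\log(1/\delta)$. Then every scheme with $P_b\le\delta$ has $D\ge c/(n\delta^2)$, where $c>0$ is an absolute constant.
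\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:limits}. Comparing~\eqref{eq:equi} with the $M/M/n$ queue gives $\DE\le1+1/(n\delta)$. Consider exponential sizes, fixed $d$ and $\lambda=1-\beta n^{-\alpha}$. By Theorems~\ref{thm:main} and~\ref{thm:limits}, the best non-blocking ratio $D/\DE$ tends to one for $\alpha<1$, and lies between $2-o(1)$ and an absolute constant for $\alpha>1$.

In part (ii) we have $\DE=1/(n\delta)$. The order $1/(n\delta^2)$ is sharp for schemes with $P_b\le\delta$. Indeed, by Erlang's formula, $\lceil\delta^{-2}\rceil$ equal slots block at most a fraction $\delta$ of the jobs for every $G$. For the worst size distribution, therefore, no feedback improves the order achieved by square-root staffing.

\section{Conclusion}

For divisible servers and hazard rates bounded above and below, starting every job at once on a fixed allocation costs only a constant factor relative to EQUI, in every regime. We have not optimized the constants, and the exact heavy-traffic factor for exponential sizes remains open. The class $\mathcal G_\kappa$ excludes deterministic, Erlang and heavy-tailed laws. Theorem~\ref{thm:limits} shows that some dependence on $G$ is necessary, and it would be interesting to know exactly which laws admit a factor that is uniform in the load. Finally, the slot size is computed from $\lambda$ and $s$, and we do not know whether a uniform guarantee is possible for a rule that uses neither.

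\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

(i) A job admitted at time $t$ with allocation $k$ uses server time $(k/s(k))\min\{S,s(k)(T-t)\}$ before $T$. Replacing the minimum by $S$ changes the expected total over all jobs by $o(T)$. To see this, note that $k/s(k)\le d$ and fix $\epsilon>0$. The jobs with $s(k)<\epsilon$ contribute at most $n\lambda d\,\epsilon D_TT$, by Markov's inequality. The others contribute at most $n\lambda d\int_0^T\E(S-\epsilon t)_+\,dt=o(T)$.

The busy capacity plus $k(t)$ never exceeds $n$. Therefore
\[
\frac1T\int_0^T\E\Bigl[\frac{n\lambda k(t)}{s(k(t))}+k(t);\ k(t)>0\Bigr]dt\le n+o(1).
\]
Let $\sigma$ be the inverse of $s$ on $[0,d]$. It is convex and increasing, with $\sigma(0)=0$. So $\sigma(1/r)$ and $r\sigma(1/r)$ are convex and nonincreasing in $r\ge1/s(d)$, and the same holds for $\chi(r)=(n\lambda r+1)\sigma(1/r)$. The expression in the brackets is $\chi(1/s(k(t)))$. By Jensen's inequality, $\chi(D_T)\,T^{-1}\int_0^T\Prob(k(t)>0)\,dt\le n+o(1)$. Letting $T\to\infty$ gives $(1-P_b)\chi(D)\le n$.

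(ii) Put $M=n/k^\circ$. If $k^\circ=d$ or $M<2$, then $\DE\ge1/s(d)\ge1/(2s(k^\circ))$. Otherwise $n\lambda=(M-1)s(k^\circ)$. For $j\le M$ we have $js(n/j)\le Ms(k^\circ)$, so the ratio in~\eqref{eq:equi} is at least $1-1/M$. Let $J=\lfloor M/2\rfloor\ge M/4$. For $i<J/2$,
\[
\pi(J-i)\ge(1-1/M)^J\pi(i)\ge\pi(i)/2 .
\]
Hence $\pi([J/2,\infty))\ge1/3$, and $\pi$ has mean at least $M/24$. Divide by $n\lambda\le Ms(k^\circ)$.\qed

\section{Proof of Lemma~\ref{lem:shadow}}\label{app:shadow}

The number of wide jobs equals both $m-I-V$ and $\sum_{\rm sh}1-\Gamma$. Hence $|\Gamma-I-V|\le\xi$. The wide jobs contribute between $\Lambda-\xi-\kappa\Gamma$ and $\Lambda+\xi-\Gamma/\kappa$ to $R$. The narrow jobs contribute between $0$ and $\kappa yV=V/(2\kappa)$. This gives~\eqref{eq:R}. In the same way,
\[
Q/\kappa-\kappa\Gamma-\xi\le Z\le\kappa Q+\xi .
\]
Since $\kappa V\le\kappa yQ=Q/(2\kappa)$, the left side is at least $Q/(2\kappa)-\kappa I-2\kappa\xi$. This gives~\eqref{eq:Q}.

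For the last claim, $A^2\le m$, so it suffices to treat the three sums in $\xi$. Fix $\phi\in\{1,h,\mu\}$ and a time $t$. Then
\[
\sum\nolimits_{\rm sh}\phi-\Lambda\int_0^\infty\phi\bar G=\sum_{i\ge0}\xi_i-\Lambda\int_t^\infty\phi\bar G,
\]
where $\xi_i$ is the centered contribution of the shadows that arrived in $(t-i-1,t-i]\cap[0,\infty)$. The last term is at most $Cme^{-t/\kappa}$ in absolute value, and $\E L(t)^3\le C(1+t)^3$. So this term contributes $O(1)$ to the integral.

Each $\xi_i$ is a centered Poisson integral of a bounded function, supported on a set of mean measure at most $me^{-i/\kappa}$. Thus $\E\xi_i^2\le Cme^{-i/\kappa}$ and $\E\xi_i^4\le Cm^2e^{-i/\kappa}$. Let $t_i=(t-i-1)_+$, and let $P_i$ count the arrivals in $(t_i,t]$. By~\eqref{eq:L}, $L(t)\le C(L(t_i)+P_i/m)$. Also, $\xi_i$ is independent of $L(t_i)$. Using the Cauchy--Schwarz inequality for the term with $P_i$, we get
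\[
\E[L(t)^3\xi_i^2]\le Cme^{-i/(2\kappa)}\bigl(\E L(t_i)^3+(i+1)^3\bigr).
\]
Now apply $(\sum_i\xi_i)^2\le2\sum_i(i+1)^2\xi_i^2$ and integrate over $t$. The claim follows because $L\ge1$ and $\int_0^T\E L(t_i)^3\,dt\le\int_0^T\E L^3\,dt+C(i+1)$.\qed

\section{Proof of Lemma~\ref{lem:idle}}

By~\eqref{eq:drifts}, $\gen(I-K)^2\le2(I-K)(R-\Lambda x)+Cm$. If $I\ge K$, then $x=1$ and we use the upper bound in~\eqref{eq:R}. If $I<K$, we use $x\le1$, the lower bound in~\eqref{eq:R}, and $I(I+V)\le K(I+V)$. In both cases,
\[
2(I-K)(R-\Lambda x)\le-\frac{I(I+V)}\kappa+CK(I+V)+C(I+K)\xi .
\]
Young's inequality and $K^2\le m$ give
\[
\gen(I-K)^2\le-\frac{I^2+IV}{2\kappa}+C(KV+\xi^2+m).
\]
By the product rule, with $\Delta_e$ the jump at transition $e$,
\[
\gen F_2=L^3\gen(I-K)^2+(I-K)^2\gen L^3+\sum_eq_e\,\Delta_e(L^3)\,\Delta_e\bigl((I-K)^2\bigr).
\]
Since $I\le m$ and $m\ge K_0^2$, we have $\gen L^3\le3L^2+CL/m\le4L^2$. So the second term is at most $4L^2(I^2+m)$. The third is at most $CL^2(I+K)$. As $L\ge99\kappa$, each of the two is at most $L^3I^2/(8\kappa)+CmL^3$.

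It remains to bound $CKL^3V$. From $V\le m$ and~\eqref{eq:Q}, $LV\le100\kappa V+Z_+\le C(Z_++I+\xi)$. Hence
\[
CKL^3V\le CKZ_+L^2+\frac{L^3I^2}{8\kappa}+CL^3(\xi^2+m).
\]
Adding these bounds proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:corr}}

If $u\ge1$, then $g=0$ before and after every transition, and we take $\hat\Delta_e=0$. Let $u<1$. Put $\omega=32\kappa$, $u^-=u(1-1/K)$ and $u^+=u(1+\omega/K)$, and assume $K\ge\omega$.

An arrival leaves $u$ at least $u^-$. So it increases $g$ by at most $Kf(u^-)\log(u/u^-)\le\hat\Delta_{\rm arr}:=2f(u^-)$. The departure of job $j$ raises $u$ by at least $\hat x_j/K$, where $\hat x_j=\min(x_j,\omega u)$. So it changes $g$ by at most $\hat\Delta_j:=-\hat x_jf(u^+)/(2u)$. The assumptions on $H$ give $|\hat\Delta_e|\le CH(u)$ and
\begin{equation}\label{eq:reg}
|f(u^\pm)-f(u)|\le CH(u)/K\le C\bigl(f(u)+H(u_0)\bigr)/K .
\end{equation}
We have $x_j\hat x_j\ge\omega ux_j-\omega^2u^2/4$ and $\sum_jx_j\ge m-K\ge m/2$. Therefore
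\[
\sum_jx_jh(a_j)\hat\Delta_j\le-8m\Bigl(1-\frac{\omega uN}{2m}\Bigr)_+f(u^+)\le-4m(1-\omega\kappa uz)_+f(u^+).
\]
The last step uses~\eqref{eq:L} and the fact that $f(u^+)=0$ unless $u\le u_0=1/(\omega\kappa^2)$. We add the arrival term and apply~\eqref{eq:reg}. For $K\ge K_0$, this gives
\[
\sum_eq_e\hat\Delta_e\le-mf(u)\,(1-4\omega\kappa uz)+CmH(u_0)/K .
\]
Finally, $f(u)(4\omega\kappa uz-1/2)_+$ vanishes unless $1/u\le8\omega\kappa z$. In that case it is at most $C(\theta u)^{-p}uz\le C(z/\theta)^p$. This proves~\eqref{eq:corr}.\qed

\section{Proof of Lemma~\ref{lem:narrow}}\label{app:narrow}

Call a job \emph{tiny} if its width is at most $x_0=yu_0/4$. For $\theta\ge\theta_0:=2/u_0$, let
\[
N_\theta=\sum_{j\ \rm tiny}\frac{\bar G(a_j+\theta x_j)}{\bar G(a_j)} .
\]
This is the expected number of the tiny jobs now present that remain after $\theta$ more units of time. The term of job $j$ lies between $1-\kappa\theta x_j$ and $e^{-\theta x_j/\kappa}$. At most $V/x_0$ narrow jobs are not tiny. Hence
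\begin{equation}\label{eq:QN}
Q\le N_\theta+C\theta V .
\end{equation}
Differentiating each term along the flow and adding its departure jump gives
\begin{equation}\label{eq:transport}
\gen N_\theta=\partial_\theta N_\theta+\Lambda\bar G(\theta x)\ind(x\le x_0).
\end{equation}

\emph{Step 1: compensating the arrivals.} Apply Lemma~\ref{lem:corr} with $H_\theta(v)=\min\{1,(\theta v)^{-3}\}$, and call the resulting functions $f_\theta$ and $g_\theta$. Both $p=2$ and $p=3$ are allowed. The function $\psi(v)=v^3/(1+v)$ is convex and increasing on $[0,\infty)$, and $\psi(v)\ge\frac12\min(v^2,v^3)$. So, for a suitable constant $C_1$,
\begin{equation}\label{eq:tau}
\sum_eq_e\hat\Delta_e\le-\frac m2f_\theta(u)-\partial_\theta\tau_\theta,
\qquad\text{where}\quad
\tau_\theta=C_1m\int_\theta^\infty\Bigl(\psi(z/r)+\frac1{Kr^3}\Bigr)dr .
\end{equation}
If $x\le x_0$, then $u\le u_0/2$ by~\eqref{eq:rule}, and so $H_\theta(u_0)\le H_\theta(u)/8$. Since $\bar G(\theta x)\le e^{-\theta yu/(2\kappa)}\le CH_\theta(u)$ in this case, there is a constant $\epsilon\in(0,1]$ with
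\begin{equation}\label{eq:eps}
\epsilon\,\bar G(\theta x)\ind(x\le x_0)\le f_\theta(u)/4 .
\end{equation}
For $u\ge u_0$ we have $g_\theta=0$. For $u<u_0$,
\[
g_\theta=K\int_{\theta u}^{\theta u_0}\min(1,v^{-3})\,\frac{dv}v-KH_\theta(u_0)\log\frac{u_0}u .
\]
Differentiating shows that
\begin{equation}\label{eq:dg}
\partial_\theta g_\theta\ge-Kf_\theta(u)/\theta\ge-mf_\theta(u)/4 .
\end{equation}

\emph{Step 2: the excess at horizon $\theta$.} Put $X_\theta=\epsilon N_\theta+g_\theta-\tau_\theta$ and $\rho_\theta=\min\{L/\theta,(L/\theta)^2\}$. As a function of $Z$, $\tau_\theta$ is convex and nondecreasing. Since $\psi'(v)\le3\min(v,v^2)$, its derivative is
\[
C_1\int_0^{z/\theta}\psi'(v)\,\frac{dv}v\le C\min\{z/\theta,(z/\theta)^2\}.
\]
Hence the jumps of $\tau_\theta$ are at most $C\rho_\theta$ in absolute value. By convexity and~\eqref{eq:drifts}, $\gen\tau_\theta\ge-CA\rho_\theta$.

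Let $\eta_e$ be the jump of $X_\theta$ at transition $e$, with the jump of $g_\theta$ replaced by its upper bound $\hat\Delta_e$. Let $\hat\gen X_\theta$ be the drift of $X_\theta$ after the same replacement. Combining~\eqref{eq:transport}--\eqref{eq:dg} gives
\[
\hat\gen X_\theta\le\partial_\theta X_\theta+CA\rho_\theta .
\]
The bounds on the individual jumps give
\[
\sum_eq_e\eta_e^2\le C\Bigl(mH_\theta(u)^2+\sum_{j\ \rm tiny}x_je^{-2\theta x_j/\kappa}+m\rho_\theta^2\Bigr).
\]
The map $X\mapsto X_+^2$ is nondecreasing, and $(X+\eta)_+^2\le X_+^2+2X_+\eta+\eta^2$. Therefore
\begin{equation}\label{eq:excess}
\gen\,(X_\theta)_+^2\le\partial_\theta(X_\theta)_+^2+CA\rho_\theta(X_\theta)_++\sum_eq_e\eta_e^2 .
\end{equation}

\emph{Step 3: integrating over horizons.} Define
\[
Y=\int_{\theta_0}^\infty(X_\theta)_+^2\,d\theta,\qquad \tilde F=\int_{\theta_0}^\infty\theta\,(X_\theta)_+^2\,d\theta .
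\]
In each state $(X_\theta)_+=O(\theta^{-3})$ as $\theta\to\infty$, so both are finite. Multiply~\eqref{eq:excess} by $\theta$ and integrate. After integration by parts, the first term contributes at most $-Y$. The second contributes at most $Y/2+CA^2\int_{\theta_0}^\infty\theta^2\rho_\theta^2\,d\theta$. Furthermore,
\[
\int_{\theta_0}^\infty\theta\rho_\theta^2\,d\theta\le\int_0^\infty\theta^2\rho_\theta^2\,d\theta=2L^3,\qquad
\int_0^\infty\theta H_\theta(u)^2\,d\theta\le\frac1{u^2},\qquad
\int_0^\infty\theta x_je^{-2\theta x_j/\kappa}\,d\theta\le\frac C{x_j}.
\]
Since $A^2\le m$, we obtain
\[
\gen\tilde F\le-\frac Y2+C\Bigl(mL^3+\frac m{u^2}+\sum_{j\ \rm tiny}\frac1{x_j}\Bigr).
\]
The function $\sum_{j\ \rm tiny}x_j^{-2}$ has drift at most $Cm/u^2-\kappa^{-1}\sum_{j\ \rm tiny}1/x_j$. Put
\[
F_3=\tilde F+C_2\sum_{j\ \rm tiny}x_j^{-2}+C_3\,g_0 .
\]
Choose first $C_2$ and then $C_3$ large. By~\eqref{eq:g0} and $z\le L$, we get $\gen F_3\le-Y/2+CmL^3$.

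\emph{Step 4: bounding the work.} Let $B\ge\theta_0$ be a constant with $\kappa C_1/(\epsilon B^2)\le1/2$. Some $\theta\in[BL,2BL]$ has $(X_\theta)_+^2\le Y/L$. For this $\theta$,
\[
\tau_\theta\le C_1m\Bigl(\frac{z^3}{\theta^2}+\frac1K\Bigr)\le C_1\Bigl(\frac{Z_+}{B^2}+\frac mK\Bigr).
\]
Now use~\eqref{eq:Q}, \eqref{eq:QN} and $\epsilon N_\theta\le X_\theta+\tau_\theta$ to get
\[
Z\le\xi+\kappa N_\theta+CLV\le\frac{Z_+}2+C\Bigl(\xi+LV+\sqrt{Y/L}+\frac mK\Bigr).
\]
This gives the second claim with $b=Cm/K$.\qed

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

Measure time in units of $1/n$, so that jobs arrive at rate $\lambda$. A job with allocation $k_j$ is served at rate $x_j=s(k_j)/n\le k_j/n$. Put $I=1-\sum_jx_j$ and $M_2=\sum_jx_j^2$. The rate $x$ offered to an arrival satisfies $x\le I$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
NM_2\ge(1-I)^2 .
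\end{equation}

(i) Assume $D<\infty$. Take times $T\to\infty$ at which $\E N(T)$ is bounded. Pass to a subsequence along which the countably many time averages below converge, and denote their limits by $[\,\cdot\,]$. If a function of the state is bounded by a multiple of $1+N$, its drift has limit zero. The functions $N$ and $I$ give $[I]=\delta$ and $[M_2]=\lambda[x]\le\delta$.

For a positive integer $J$, let $N_J=\min(N,J)$. The function $\sum_{i<N}\min(i,J)$ has drift $(I-\delta)N_J+(1-I)\ind(N\le J)$. Hence
\[
\delta[N]\ge[IN_J]+1-\delta-[N]/J .
\]
The function $IN_J$ has drift at least $-\lambda IN_J+(N_J-1)M_2-I$. By~\eqref{eq:cs}, $N_JM_2\ge1-2I-\ind(N>J)$. Hence
\[
[IN_J]\ge1-4\delta-[N]/J .
\]
Letting $J\to\infty$ gives $\delta[N]\ge2-5\delta$. Finally, $[N]\le nD$.

(ii) We may assume $nD\le\delta^{-2}$. The law $G$ has mean one. The function $q(t)=t\bar G(t)$ is unimodal and at most $\epsilon$, so its total variation is at most $2\epsilon$. For $x\in(0,1]$, this gives
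\begin{equation}\label{eq:flat}
\int_0^\infty|x\bar G(xt)-\bar G(t)|\,dt=\int_0^\infty|q(xt)-q(t)|\,\frac{dt}t\le2\epsilon\log\frac1x .
\end{equation}
For a blocked job, $x=0$ and the left side equals one. Thus the choice of a positive allocation has almost no effect on the expected future occupancy.

Let $t_j$ be the arrival times. For a fixed $t$, write
\[
1-I(t)=\sum_{t_j\le t}x_j\ind\bigl(S_j>x_j(t-t_j)\bigr)=\lambda\int_0^tx(r)\,\bar G\bigl(x(r)(t-r)\bigr)\,dr+U(t).
\]
Consider the filtration that reveals each size just after its job has been allocated. In it, $U(t)$ is the terminal value of a mean-zero martingale on $[0,t]$ with quadratic variation $M_2(t)$. Moreover, $I(t)+U(t)\le e(t)$, where
\[
e(t)=1-\lambda\int_0^t\bar G+\int_0^t\bigl|x(r)\bar G(x(r)(t-r))-\bar G(t-r)\bigr|\,dr\ \ge0 .
\]
By~\eqref{eq:flat}, Fubini's theorem and Jensen's inequality,
\[
\avg e\le\delta+P_b+2\epsilon\log(nD)\le6\delta .
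\]
Since $\E U(t)=0$ and $I\ge0$, we get $\avg I\le6\delta$ and $\avg{|U|}=2\avg{U_+}\le12\delta$.

Burkholder's weak-type inequality~\cite{burkholder} states that the square function of a martingale with terminal value $U$ exceeds $a>0$ with probability at most $3\E|U|/a$. It extends to quadratic variations by refining partitions. With $a=144\delta$, it gives $\avg{\ind(M_2>a^2)}\le1/4$. Also $\avg{\ind(I>1/2)}\le12\delta\le1/4$. Outside these two events, \eqref{eq:cs} gives $N\ge1/(4a^2)$. Hence $nD\ge\avg N\ge1/(8a^2)$.\qed

\end{document}
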